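# Tree Networks and the Global Behavior of the EM Algorithm for OD Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that trips enter a system on one set of channels and leave it on another, and that only the channel totals are counted. Vanderbei and Iannone used the EM algorithm to fit Poisson origin-destination (OD) flows to one set of counts. They showed that the vertices of the polytope of feasible matrices are fixed points, as is the independence table, and that the latter is not a local maximum. We show that these fixed points are the extreme cases of one construction. The first EM iterate from the all-ones matrix on a set of routes is a fixed point for all feasible counts if and only if the routes are those of a tree-shaped one-way network. For such networks we find the fixed point and its eigenvalues in closed form, and we determine exactly when it is the only fixed point with its support.

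We then describe the iteration globally. For all positive counts with total $N\ge2$, an analytic change of coordinates turns the EM operator on the whole interior of the polytope into multiplication by $N/(N-1)$. A $C^1$ linearization holds on every open face given by a tree network, provided that no sum of departure counts exceeds a sum of arrival counts by exactly one.

Key words: OD matrix estimation, EM algorithm, permanents, linearization.

AMS Subject Classification: Primary 62H12, Secondary 15A15, 37C15, 90B06.

## 1 Introduction.

This paper concerns a system that trips enter through a set $I$ of input channels and leave through a set $J$ of output channels. During one period we count $m_i$ arrivals on input $i$ and $n_j$ departures on output $j$, with $N$ trips in all. As in Vanderbei and Iannone [19], the unobserved numbers of trips from $i$ to $j$ are modeled as independent Poisson variables with means $\Lambda=(\lambda_{ij})$. Let $\mathcal R$ be the set of *tables*, that is, nonnegative integer matrices, with margins $m$ and $n$. The likelihood is

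$$L(\Lambda)=e^{-|\Lambda|}Z(\Lambda),\qquad Z(\Lambda)=\sum_{R\in\mathcal R}\frac{\Lambda^R}{R!},\tag{1.1}$$

and the EM algorithm iterates the operator

$$f(\Lambda)=\frac1{Z(\Lambda)}\sum_{R\in\mathcal R}\frac{\Lambda^R}{R!}\,R.\tag{1.2}$$

Let $P$ be the convex hull of $\mathcal R$. The main results of [19] say that every vertex of $P$ is a fixed point of $f$, that the independence table $(m_in_j/N)$ is a fixed point, and that this table is not a local maximum of $L$. They leave open what happens on the other faces of $P$, and what the iteration does away from its fixed points.

For a set $\Gamma\subseteq I\times J$ of permitted routes, let $\mathcal R_\Gamma$ consist of the tables in $\mathcal R$ that vanish outside $\Gamma$. If $\mathcal R_\Gamma$ is nonempty, one EM step from the indicator matrix of $\Gamma$ gives

$$\Lambda_\Gamma=\frac{\sum_{R\in\mathcal R_\Gamma}R/R!}{\sum_{R\in\mathcal R_\Gamma}1/R!}.\tag{1.3}$$

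This is a vertex when $\Gamma$ is a forest, and it is the independence table when $\Gamma=I\times J$. We prove the following.

- The matrix $\Lambda_\Gamma$ is a fixed point for all feasible margins exactly when $\Gamma$ is the route set of a tree network (Theorem 4). This contains both fixed point theorems of [19].
- On a face of this kind, the eigenvalues at $\Lambda_\Gamma$ have a product formula (Theorem 6). There is also an exact criterion for $\Lambda_\Gamma$ to be the only fixed point with support $\Gamma$ (Theorem 7).
- For all positive margins with $N\ge2$, the operator $f$ on the interior of $P$ is analytically conjugate to the dilation $\xi\mapsto\frac N{N-1}\xi$ of a vector space (Theorem 10). Thus the whole interior is the unstable manifold of the independence table. Under an arithmetic condition on the margins, a similar statement holds on every face given by a tree network.

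The closest earlier work is on permanents, since $Z$ is a multiple of the permanent of a block matrix [6, 9]. The uniqueness of the positive fixed point, and its minimality on $P$, can be read off from the solution of van der Waerden's problem [10, 11] and from Bapat [4]. We do not claim these two facts as new. For unit margins, Rothaus [17] studied $f$ and its invertibility, Brualdi [7] asked when (1.3) minimizes the permanent on a face, and Hwang [14] treated staircase patterns. Coons and Sullivant [8] showed that the supports in Theorem 4 are those for which the quasi-independence model has a rational maximum likelihood estimator, and (3.1) below is a form of that estimator. See [12] for recent work on the likelihood of the margins of a table.

Section 2 collects general facts about $f$. Section 3 treats the fixed points on faces, and Section 4 proves the global theorem. Section 5 gives examples, and Section 6 discusses the choice of starting point.

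### 1.1 Notations and Definitions

We write $\Lambda^R=\prod\lambda_{ij}^{r_{ij}}$ with $0^0=1$, $R!=\prod r_{ij}!$, $|\Lambda|=\sum\lambda_{ij}$, and $m(X)=\sum_{i\in X}m_i$. Margins are nonnegative integers. When they vary we write $Z_{m,n}$, which is zero if a margin is negative. Otherwise

$$Z_{m,n}(\Lambda)=\text{the coefficient of }\prod_jx_j^{n_j}\text{ in }\prod_i\frac{(\sum_j\lambda_{ij}x_j)^{m_i}}{m_i!}.\tag{1.4}$$

The polytope $P$ consists of all nonnegative real matrices with margins $m,n$, and $Z>0$ on $P$. With $e_i$ denoting a unit vector,

$$f(\Lambda)_{ij}=\lambda_{ij}G_{ij}(\Lambda),\qquad G_{ij}=\frac{\partial\log Z}{\partial\lambda_{ij}}=\frac{Z_{m-e_i,\,n-e_j}}{Z}.\tag{1.5}$$

We regard $\Gamma$ as a bipartite graph on the channels. Let $P_\Gamma$ be the set of matrices in $P$ with support exactly $\Gamma$. If it is nonempty, it is the relative interior of the convex hull of $\mathcal R_\Gamma$, and we call it an *open face*. Its tangent space $T_\Gamma$ consists of the matrices that vanish outside $\Gamma$ and have zero margins.

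A *tree network* is a directed graph that has no cycles even when directions are ignored. Its nodes are the channels and some further nodes, called *junctions*. An input meets at most one arc, which leaves it. An output meets at most one arc, which enters it. A *route* is a directed path from an input $i$ to an output $j$, and we identify it with the cell $(i,j)$. Every arc and junction is required to lie on a route.

Let $\Gamma$ be the route set of such a network. Deleting an arc $a$ splits its component in two. If $X$ and $Y$ are the inputs and outputs on the side of the head of $a$, then every table in $\mathcal R_\Gamma$ sends

$$t_a=n(Y)-m(X)\tag{1.6}$$

trips along $a$. We call $t_a$ the *load* of $a$. The load $t_v$ of a junction $v$ is the sum of the loads entering it, which equals the sum of those leaving it.

## 2 The EM Operator on a Face

This section adapts some standard tools to $f$.

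### 2.1 Running the Algorithm in Both Directions

Call a fixed point *$\Gamma$-critical* if it vanishes outside $\Gamma$ and satisfies $G_{ij}\ge1$ for all $(i,j)\in\Gamma$. By (1.5), every fixed point in $P_\Gamma$ is $\Gamma$-critical.

**Theorem 1** *The operator $f$ is a real analytic diffeomorphism of each open face $P_\Gamma$ onto itself. For $\Lambda\in P_\Gamma$, the likelihood of $f^k(\Lambda)$ is nondecreasing in $k$, and $f^k(\Lambda)$ converges to a fixed point in $P$ both as $k\to\infty$ and as $k\to-\infty$. The second limit is $\Gamma$-critical.*

**Proof.** On $P_\Gamma$ we have $f=\mu\circ\ell$. Here $\ell(\Lambda)$ is the orthogonal projection of $(\log\lambda_{ij})_{(i,j)\in\Gamma}$ onto $T_\Gamma$, and $\mu(\theta)$ is the mean of $R\in\mathcal R_\Gamma$ under weights $e^{\langle\theta,R\rangle}/R!$. The mean map $\mu$ of this finite exponential family is an analytic diffeomorphism from $T_\Gamma$ onto $P_\Gamma$ (see [5], Chapter 9).

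The map $\ell$ is the gradient along the face of $\sum\lambda_{ij}\log\lambda_{ij}$, whose Hessian is positive definite. For each $\theta\in T_\Gamma$, the function $\sum\lambda_{ij}\log\lambda_{ij}-\langle\theta,\Lambda\rangle$ has a unique minimizer on the closed face. This minimizer lies in $P_\Gamma$, because the inward slope at the boundary is $-\infty$. So $\ell$ is an analytic diffeomorphism from $P_\Gamma$ onto $T_\Gamma$.

Put $\Lambda'=f(\Lambda)$, and let $x,x'$ be the entrywise square roots of $\Lambda,\Lambda'$. Jensen's inequality and $|\Lambda|=|\Lambda'|$ give

$$\log\frac{L(\Lambda')}{L(\Lambda)}\ge\sum_\Gamma\lambda'_{ij}\log\frac{\lambda'_{ij}}{\lambda_{ij}}\ge\|x'-x\|^2.$$

The analytic function $F(x)=L((x_{ij}^2))$ has partial derivatives $2Lx_{ij}(G_{ij}-1)$, while $x'_{ij}-x_{ij}=x_{ij}(\sqrt{G_{ij}}-1)$. The functions $L$, $1/L$ and $G_{ij}$ are bounded on $P$, and $\nabla F$ is Lipschitz on bounded sets. Hence there are constants $c,C>0$ with

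$$F(x')-F(x)\ge c\|x'-x\|^2,\qquad \|\nabla F(x)\|+\|\nabla F(x')\|\le C\|x'-x\|.$$

We use the following consequence of the Łojasiewicz inequality [1]. Let $\phi$ be analytic and $\sigma>0$. A bounded sequence converges if $\phi(x_k)-\phi(x_{k+1})\ge\sigma\|\nabla\phi(x_k)\|\,\|x_{k+1}-x_k\|$ for all $k$ and $\phi$ strictly decreases whenever the sequence moves. This applies to the forward orbit with $\phi=-F$ and to the backward orbit with $\phi=F$. Both limits are fixed, since $f$ is continuous on $P$.

If $G_{ij}<1$ at the backward limit for some $(i,j)\in\Gamma$, then by (1.5) that entry would eventually grow geometrically along the backward orbit. This is impossible in $P$. □

### 2.2 Alexandrov's Inequality

Let $W$ be a nonnegative $(N-2)\times N$ matrix. Let $B(x,y)$ be the permanent of the matrix formed by adjoining the rows $x$ and $y$ to $W$. We need two known facts.

(i) The symmetric form $B$ has at most one positive eigenvalue. This is Alexandrov's inequality (see [10]).

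(ii) If every set of $k\ge1$ rows of $W$ has nonzero entries in at least $k+2$ columns, then $B$ is nondegenerate. This is Panov's theorem [16] for diagonal matrices, and also the supercritical case of [18] for boxes.

**Lemma 2** *If $y$ has entries of both signs and $B(y,\cdot)=0$, then $B(e_a,e_b)=0$ for some $a,b$ with $y_a>0>y_b$.*

**Proof.** Take a counterexample with $N$ minimal. By (ii), some $k\ge1$ rows of $W$ vanish outside a set $C$ of $k+1$ columns. For $c\in C$, let $h_c$ be the permanent of these rows on the columns $C\setminus\{c\}$. For a row vector $x$, form $\bar x$ by replacing the coordinates in $C$ with the single coordinate $\sum_{c\in C}h_cx_c$. Laplace expansion gives

$$B(x,x')=\bar B(\bar x,\bar x'),$$

where $\bar B$ is the form of order $N-k$ built from the other rows of $W$, shortened in the same way.

In particular, $B(e_a,e_b)=0$ for $a,b\in C$. Since $y$ is a counterexample, it does not take both signs on $C$, and $h_c>0$ wherever $y_c\ne0$. Also $h\neq0$, because $B\ne0$, so $x\mapsto\bar x$ is onto. Thus $\bar y$ has both signs, lies in the kernel of $\bar B$, and satisfies $\bar B(e_a,e_b)>0$ whenever $\bar y_a>0>\bar y_b$. It is a smaller counterexample. □

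**Lemma 3** *Let $\Lambda\in P$, and let $i\ne k$ be inputs with positive totals. Put $p_j=\lambda_{ij}/m_i$ and $q_j=\lambda_{kj}/m_k$. Then*

$$\Big(\sum_jp_jG_{kj}\Big)\Big(\sum_jq_jG_{ij}\Big)\le1.\tag{2.1}$$

*If both factors equal one and $p\ne q$, then there are outputs $j,l$ with $p_j>q_j$, $p_l<q_l$ and*

$$Z_{m-e_i-e_k,\;n-e_j-e_l}(\Lambda)=0.\tag{2.2}$$

**Proof.** Repeating the rows and columns of $\Lambda$ according to any margins $m,n$ produces a matrix with permanent $m!\,n!\,Z_{m,n}(\Lambda)$. Form $W$ by repeating them according to $m'=m-e_i-e_k$ and $n$, and repeat the entries of $p$ and $q$ according to $n$. With $\kappa=m'!\,n!\,Z(\Lambda)$, expansion along a row gives

$$B(p,q)=\kappa,\qquad B(p,p)=\kappa\sum_jp_jG_{kj},\qquad B(q,q)=\kappa\sum_jq_jG_{ij}.$$

So (2.1) follows from (i).

If both factors equal one, then $y=p-q$ satisfies $B(y,p)=B(y,y)=0$. By (i), $B$ is negative semidefinite on the $B$-orthogonal complement of $p$. Hence $B(y,\cdot)=0$. Since $p$ and $q$ are distinct probability vectors on $J$, the vector $y$ has both signs, and Lemma 2 gives (2.2). □

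## 3 Fixed Points of the EM Operator on Faces

A bipartite graph is *doubly chordal* if every cycle of length at least six has at least two chords. This property passes to induced subgraphs. By Bandelt and Mulder [3], a doubly chordal graph with at least one edge has either a *pendant* vertex, meaning one of degree one, or a pair of *twins*, meaning two vertices with the same nonempty neighborhood. See [2] for a related description of these graphs by trees.

**Theorem 4** *For $\Gamma\subseteq I\times J$, the following are equivalent:*

*(a) $\Lambda_\Gamma$ is a fixed point of $f$ for all margins with $\mathcal R_\Gamma\ne\emptyset$;*

*(b) $\Gamma$ is doubly chordal;*

*(c) $\Gamma$ is the route set of a tree network.*

*In this case, for each route $(i,j)$,*

$$(\Lambda_\Gamma)_{ij}=\frac{\prod_at_a}{\prod_vt_v},\tag{3.1}$$

*where the products run over the arcs and the junctions of the route.*

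Here and below, a quotient of loads is read as zero if its numerator vanishes. The proof rests on a counting identity. For a network with one junction it reduces to Theorem 3 of [19].

**Lemma 5** *Assign nonnegative integers $t_a$ to the arcs of a tree network, with equal inflow and outflow $t_v$ at each junction. Let $m,n$ be the resulting totals at the channels. Then*

$$\sum_{R\in\mathcal R_\Gamma}\frac1{R!}=\frac{\prod_vt_v!}{\prod_at_a!},$$

*where the products run over the whole network.*

**Proof.** Give each arc $a$ a set of $t_a$ numbered lanes, and at each junction match the incoming lanes with the outgoing lanes. There are $\prod_vt_v!$ ways to do this. Each divides the lanes into trips from inputs to outputs, and so determines a table in $\mathcal R_\Gamma$.

Conversely, fix $R\in\mathcal R_\Gamma$ and label its trips. By (1.6), exactly $t_a$ of them use $a$, so they can be assigned to lanes in $\prod_at_a!$ ways. Two assignments give the same matchings exactly when they differ by a relabeling of trips within routes. Hence $R$ arises $\prod_at_a!/R!$ times. □

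**Proof of Theorem 4.** Assume (c). If an arc of the route $(i,j)$ has load zero, both sides of (3.1) vanish. Otherwise subtract one from the loads along the route. By (1.5), $(\Lambda_\Gamma)_{ij}$ is the ratio of the sums in Lemma 5 for the new and the old loads, which gives (3.1). Consequently, for every $R\in\mathcal R_\Gamma$,

$$(\Lambda_\Gamma)^R=\frac{\prod_at_a^{t_a}}{\prod_vt_v^{t_v}}.\tag{3.2}$$

This is positive and independent of $R$. Comparing (1.2) with (1.3) proves (a).

Assume (b). We construct a network by induction on $|\Gamma|$, using no arcs if $\Gamma$ is empty. By symmetry we may suppose that an input $i$ is pendant or has a twin $k$. Take a network for the graph without $i$. In the twin case, insert a junction on the arc leaving $k$ and join $i$ to it. If $i$ is pendant with neighbor $j$, insert a junction on the arc entering $j$ and join $i$ to it, or join $i$ directly to $j$ if $j$ has no arc. This proves (c).

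Finally, suppose that (b) fails. A cycle with exactly one chord splits into two chordless cycles. So $\Gamma$ has an induced subgraph that is either a cycle of length $2l\ge6$ or two 4-cycles sharing an edge. Give total zero to every channel outside this subgraph.

In the first case, list the cells in cyclic order and put

$$R_0=(1,1,0,1,\dots,0,1),\qquad R_1=(2,0,1,0,\dots,1,0).$$

These tables have the same margins, and for those margins $\mathcal R_\Gamma=\{R_0,R_1\}$. Thus $\Lambda_\Gamma=\frac23R_0+\frac13R_1$. It is not fixed, because $(\Lambda_\Gamma)^{R_1}/(\Lambda_\Gamma)^{R_0}=4/2^l\ne1$.

In the second case the subgraph is the tridiagonal $3\times3$ pattern. With unit margins, its tables are the identity and two transpositions. Apply $f$ to their convex combination with positive weights $\alpha,\beta,\gamma$. The new weights are proportional to

$$\alpha(1-\beta)(1-\gamma),\qquad\beta^2(1-\gamma),\qquad\gamma^2(1-\beta).$$

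A fixed point would need $\beta=\gamma=\frac12$, which forces $\alpha=0$. So $\Lambda_\Gamma$ is not fixed. In both cases (a) fails. □

For the rest of this section we call a tree network *loaded* if all its loads are positive. By (3.1), this holds exactly when $P_\Gamma$ is nonempty, and then $\Lambda_\Gamma\in P_\Gamma$. Let $d_v^-$ and $d_v^+$ be the numbers of arcs entering and leaving a junction $v$.

**Theorem 6** *Let $\Gamma$ be the route set of a loaded tree network. The derivative of $f$ at $\Lambda_\Gamma$ is diagonalizable on $T_\Gamma$. Its eigenvalues are indexed by the directed paths $[u,v]$ between junctions with $d_u^-\ge2$ and $d_v^+\ge2$, where $u=v$ is allowed. Such a path contributes the eigenvalue*

$$\rho_{uv}=1+\frac{\prod_{a\in[u,v]}(t_a-1)}{\prod_{w\in[u,v]}(t_w-1)}\tag{3.3}$$

*with multiplicity $(d_u^--1)(d_v^+-1)$. The products run over the arcs and the junctions of the path, including $u$ and $v$.*

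**Proof.** Write $\Lambda=\Lambda_\Gamma$. For a directed path $\pi$ with arcs $a_0,\dots,a_r$, let $1_\pi$ be the indicator of the routes containing $\pi$. Summing (3.1) over the extensions of $\pi$, one arc at a time, gives

$$\langle1_\pi,\Lambda\rangle=\frac{t_{a_0}\cdots t_{a_r}}{\prod_wt_w},\tag{3.4}$$

where $w$ runs over the junctions between these arcs. So if routes are weighted by $\Lambda$, a route leaves a junction by an arc chosen in proportion to its load, whatever its earlier course. The same holds with directions reversed.

Fix $[u,v]$. Choose numbers $\alpha_a$ on the arcs entering $u$ and $\beta_b$ on the arcs leaving $v$, with

$$\sum_a\alpha_at_a=\sum_b\beta_bt_b=0.$$

Define $g_e=\alpha_a\beta_b$ if the route $e$ enters $u$ by $a$ and leaves $v$ by $b$, and $g_e=0$ if it misses $u$ or $v$. These functions span a space $E_{uv}$ of dimension $(d_u^--1)(d_v^+-1)$.

Use the inner product $\sum_e\lambda_eg_eg'_e$. Averaging over the arc leaving $v$, or the arc entering $u$, shows that $E_{uv}$ is orthogonal to the *additive* functions $(i,j)\mapsto x_i+y_j$. Two different spaces $E_{uv}$ and $E_{u'v'}$ are orthogonal as well. This is clear if no route meets all four junctions. Otherwise, average over the arc leaving the later of $v,v'$ if these differ, or over the arc entering the earlier of $u,u'$ if those differ.

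Next we show by induction on $r$ that these spaces and the additive functions span every $1_\pi$. For $r=0$, we have $1_\pi(i,j)=1_Y(j)-1_X(i)$, with $X,Y$ as in (1.6). For $r\ge1$, let $u$ be the head of $a_0$ and $v$ the tail of $a_r$, and take

$$\alpha=1_{a_0}-t_{a_0}/t_u,\qquad\beta=1_{a_r}-t_{a_r}/t_v.$$

The resulting $g$, which may be zero, differs from $1_\pi$ by a combination of indicators of shorter paths. Since each route is a path, we obtain all of $\mathbb R^\Gamma$. It follows that $T_\Gamma$ is the direct sum of the spaces $\{(\lambda_eg_e):g\in E_{uv}\}$.

It remains to compute the derivative in the direction $(\lambda_eg_e)$. By (1.2) and (3.2), its entry at $e$ is the covariance of $r_e$ and $\langle g,R\rangle$ under weights $1/R!$ on $\mathcal R_\Gamma$. Let $\Lambda'$ be the matrix (1.3) for the loads $t'$ obtained by subtracting one along $e$. Weighting a table by $r_e$ and removing one trip from $e$ gives the weights $1/R!$ for these reduced loads. Since $\langle g,\Lambda\rangle=0$, the covariance equals

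$$\lambda_e\big(g_e+\langle g,\Lambda'\rangle\big).$$

By (3.4) for the reduced loads,

$$\langle g,\Lambda'\rangle=\Big(\sum_a\alpha_at'_a\Big)\,\frac{\prod_{a\in[u,v]}t'_a}{\prod_{w\in[u,v]}t'_w}\,\Big(\sum_b\beta_bt'_b\Big).$$

If $e$ misses $u$ or $v$, one of the outer factors is zero. Otherwise $e$ contains $[u,v]$, the outer factors have product $g_e$, and the middle factor is $\rho_{uv}-1$. In either case the covariance is $\rho_{uv}\lambda_eg_e$. □

Call an arc a *bottleneck* if it has load one, can be reached from at least two inputs, and leads to at least two outputs.

**Theorem 7** *Let $\Gamma$ be the route set of a loaded tree network. If there is no bottleneck, then $\Lambda_\Gamma$ is the only fixed point in $P_\Gamma$, and all the eigenvalues (3.3) exceed one. If there is a bottleneck, then $P_\Gamma$ contains a segment of fixed points through $\Lambda_\Gamma$.*

A *rectangle* is a set $\{i,k\}\times\{j,l\}\subseteq\Gamma$ with $i\ne k$ and $j\ne l$. We say that it is *idle* at $\Lambda$ if (2.2) holds. This depends only on the support of $\Lambda$. The proof of the theorem uses two lemmas. The first compares rows in the manner of Egorychev [10].

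**Lemma 8** *If $\Gamma$ is doubly chordal, there is at most one $\Gamma$-critical matrix at which no rectangle is idle.*

**Proof.** We use induction on $|\Gamma|$, the empty case being trivial. Let $\Lambda$ be such a matrix. Since $G\ge1$ on $\Gamma$, every channel that meets $\Gamma$ has a positive total. By symmetry we may suppose that an input $i$ is pendant or has a twin.

Suppose that $i$ is pendant with neighbor $j$. Then $\lambda_{ij}=m_i$. Delete row $i$ and subtract $m_i$ from $n_j$. By (1.4), this divides every $Z_{m',n'}(\Lambda)$ with $m'_i=m_i$ by the same positive constant. So the smaller matrix satisfies the hypotheses, and it determines $\Lambda$.

Suppose that $i$ has a twin $k$. Both factors in (2.1) are at least one, so both equal one. If $p\ne q$, Lemma 3 gives an idle rectangle, which lies in $\Gamma$ because the rows are twins. Hence $p=q$. Let $\bar\Lambda$ be obtained by adding rows $i$ and $k$, and put $\theta=m_i/(m_i+m_k)$. By (1.4), for all nonnegative margins $m',n'$,

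$$Z_{m',n'}(\Lambda)=\binom{m'_i+m'_k}{m'_i}\theta^{m'_i}(1-\theta)^{m'_k}\,Z_{\bar m',n'}(\bar\Lambda),$$

where $\bar m'$ is obtained by adding the two totals. The factor in front is positive, and it is the same for $m'=m-e_i$ as for $m'=m$. So merging the rows preserves $G$ and creates no idle rectangle. Again $\bar\Lambda$ satisfies the hypotheses and determines $\Lambda$. □

**Lemma 9** *Let $\Lambda$ be $\Gamma$-critical, and let a rectangle be idle at $\Lambda$. Then $n(Y)-m(X)=1$ for some $X\subseteq I$ and $Y\subseteq J$. If also $\Lambda\in P_\Gamma$, then $P_\Gamma$ contains a segment of fixed points through $\Lambda$.*

**Proof.** Let the rectangle be $\{i,k\}\times\{j,l\}$. By (2.2) and Hall's theorem, some set $X$ of inputs, with neighborhood $Y$ in the support of $\Lambda$, satisfies

$$0\le n(Y)-m(X)<|Y\cap\{j,l\}|-|X\cap\{i,k\}|.$$

The right side is positive, so some corner $(x,y)$ of the rectangle has $x\notin X$ and $y\in Y$. Since $G_{xy}>0$, we have $n(Y)-1\ge m(X)$. Therefore $n(Y)-m(X)=1$, with $i,k\notin X$ and $j,l\in Y$.

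Now let $\Lambda\in P_\Gamma$. Every table in $\mathcal R_\Gamma$ has exactly one trip in $(I\setminus X)\times Y$. So, on matrices vanishing outside $\Gamma$,

$$Z=\sum_{x\notin X,\;y\in Y}\lambda_{xy}A_xB_y,$$

where $A_x$ is a polynomial in the entries of $(I\setminus X)\times(J\setminus Y)$ and $B_y$ is a polynomial in those of $X\times Y$. As $G=1$ at the four corners, $A_i=A_k$ and $B_j=B_l$ at $\Lambda$.

Let $U=(e_i-e_k)(e_j-e_l)^T$. Translation by $sU$ adds $s(A_i-A_k)(B_j-B_l)$ to the polynomial $Z$. This term vanishes at $\Lambda$ together with its gradient. Hence $G=1$ on $\Gamma$ at $\Lambda+sU$, which is a fixed point in $P_\Gamma$ for small $|s|$. □

**Proof of Theorem 7.** If there is a bottleneck, choose two inputs before it and two outputs after it. They form a rectangle whose four routes all use an arc of load one. This rectangle is idle at $\Lambda_\Gamma$, and Lemma 9 gives the segment.

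Suppose there is no bottleneck. Then every arc occurring in (3.3) has load at least two, so all eigenvalues exceed one. No segment of fixed points in $P_\Gamma$ can pass through $\Lambda_\Gamma$. By Lemma 9, no rectangle is idle at $\Lambda_\Gamma$, and hence none is idle anywhere in $P_\Gamma$. Lemma 8 gives uniqueness. □

## 4 The Interior Fixed Point and a Global Linearization

We now show that the derivative at $\Lambda_\Gamma$ describes the iteration on the entire open face.

**Theorem 10** *Let $P_\Gamma$ be an open face, and assume one of the following:*

*(A) $\Gamma=I\times J$ and $N\ge2$;*

*(B) $\Gamma$ is the route set of a tree network, and $n(Y)-m(X)\ne1$ for all $X\subseteq I$ and $Y\subseteq J$.*

*Let $D$ be the derivative of $f$ at $\Lambda_\Gamma$ on $T_\Gamma$. Then $f^{-k}(\Lambda)\to\Lambda_\Gamma$ as $k\to\infty$ for every $\Lambda\in P_\Gamma$, and there is a $C^1$ diffeomorphism $K$ of $P_\Gamma$ onto $T_\Gamma$ such that $K\circ f=D\circ K$. In case (A), $K$ can be taken real analytic, and*

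$$K(f(\Lambda))=\frac N{N-1}\,K(\Lambda).\tag{4.1}$$

Case (A) covers all positive margins with $N\ge2$. The condition on the margins in (B) holds, for example, whenever they have a common divisor greater than one. For case (A) we use a second monotone quantity besides the likelihood.

**Lemma 11** *If $\Lambda\in P$ has positive entries, then*

$$\sum_{i,j}m_in_j\log f(\Lambda)_{ij}\le\sum_{i,j}m_in_j\log\lambda_{ij}.$$

**Proof.** Put $b_{ik}=\sum_j(\lambda_{ij}/m_i)G_{kj}$. Then $b_{ii}=1$ because $f(\Lambda)\in P$, and $b_{ik}b_{ki}\le1$ by (2.1). Concavity of the logarithm gives

$$0\ge\sum_{i,k}m_im_k\log b_{ik}\ge\sum_{i,k,j}m_k\lambda_{ij}\log G_{kj}=\sum_{k,j}m_kn_j\log G_{kj}.$$

The claim follows from (1.5). □

**Proof of Theorem 10.** By Theorem 1, each backward orbit converges to a $\Gamma$-critical matrix.

In case (A), Lemma 11 shows that $\sum m_in_j\log\lambda_{ij}$ is bounded below along the backward orbit. So the limit has positive entries. The network with a single junction has no bottleneck, and Theorem 7 identifies the limit as $\Lambda_\Gamma$. By Theorem 6, $D$ is multiplication by $\rho=N/(N-1)$.

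In case (B), Lemma 9 shows that no rectangle is idle at any $\Gamma$-critical matrix. By Lemma 8, the limit is again $\Lambda_\Gamma$. By (1.6) no load equals one, so all eigenvalues of $D$ exceed one.

Hartman's theorem [13] states that a $C^2$ local diffeomorphism is $C^1$ conjugate to its derivative near a fixed point at which all eigenvalues have modulus less than one. Apply it to $f^{-1}$. We obtain an open neighborhood $V$ of $\Lambda_\Gamma$ with $f^{-1}(V)\subseteq V$, and a diffeomorphism $h$ of $V$ onto a neighborhood of $0$ with $h\circ f^{-1}=D^{-1}\circ h$.

In case (A), Koenigs's classical construction gives an analytic $h$. Take $\Lambda_\Gamma$ as the origin and choose $\rho^{-1}<\theta<\rho^{-1/2}$. On a small complex ball,

$$f^{-1}(z)=z/\rho+O(\|z\|^2),\qquad\|f^{-1}(z)\|\le\theta\|z\|.$$

Successive terms of $\rho^kf^{-k}(z)$ therefore differ by $O((\rho\theta^2)^k)$. The limit $h$ is analytic, is real on real points, has the identity as its derivative at the origin, and satisfies $h\circ f^{-1}=h/\rho$.

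Finally, define $K=D^k\circ h\circ f^{-k}$ on $f^k(V)$. These open sets increase with $k$, and the definitions agree. They cover $P_\Gamma$, because every backward orbit converges to $\Lambda_\Gamma$. The map $K$ takes $f^k(V)$ diffeomorphically onto $D^kh(V)$, and the latter sets cover $T_\Gamma$. So $K$ is the required diffeomorphism. □

**Corollary 12** *Under (A) or (B), $\Lambda_\Gamma$ minimizes $L$ on the closure of $P_\Gamma$. From every other starting point in $P_\Gamma$, the EM algorithm converges to a fixed point with strictly smaller support.*

**Proof.** The likelihood does not increase along a backward orbit, so $L\ge L(\Lambda_\Gamma)$ on $P_\Gamma$, and by continuity on its closure. A forward orbit converges by Theorem 1. If it starts away from $\Lambda_\Gamma$, its image under $K$ tends to infinity, so its limit is not in $P_\Gamma$. □

Remark: For unit margins, Lemma 11 says that the geometric mean of the subpermanents of order $N-1$ of a doubly stochastic matrix is at most its permanent. The same statement for the arithmetic mean is a case of the Holens–Đoković conjecture, which Wanless disproved [20].

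## 5 Examples

Suppose first that $|I|=2$. Every cycle then has length four, so every support comes from a tree network. If an arc can be reached from both inputs and leads to two outputs, it carries all trips to those outputs. So a loaded network has no bottleneck. Theorem 7 now lists all fixed points of $f$: there is exactly one in each open face of $P$, and it is given by (3.1).

Next consider a one-way road with junctions $v_1,\dots,v_r$. Input $i$ enters at $v_i$ and output $j$ leaves at $v_j$, so the routes are the pairs with $i\le j$. The load of $v_l$ is $c_l=\sum_{i\le l}m_i-\sum_{j<l}n_j$. When all loads are positive, the fixed point is

$$\lambda_{ij}=m_i\,\frac{n_j}{c_j}\prod_{l=i}^{j-1}\Big(1-\frac{n_l}{c_l}\Big),\qquad i\le j.$$

If at least two trips use each stretch between junctions, it is the only fixed point with this support.

Finally, take $m=n=(1,1,1)$ and forbid the cell $(1,1)$. Inputs 2 and 3 enter a junction $u$, which leads to output 1 and to a junction $v$. Input 1 also enters $v$, which leads to outputs 2 and 3. The arc from $u$ to $v$ is a bottleneck, and the eigenvalues (3.3) are $2,2,1$. The segment of fixed points is

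$$\begin{bmatrix}0&\frac12&\frac12\\[2pt] \frac12&s&\frac12-s\\[2pt] \frac12&\frac12-s&s\end{bmatrix},\qquad0<s<\tfrac12 .$$

(See [15] for the minimum of the permanent on faces with one prescribed zero.) Thus the condition on the margins in (B) cannot simply be omitted.

## 6 Computational Issues

A start from the all-ones matrix lands on the independence table and stays there [19]. The obvious remedy is a small perturbation. By (4.1), a start in $P$ at distance $\varepsilon$ from that table needs

$$\frac{\log(1/\varepsilon)}{\log(N/(N-1))}+O(1)$$

iterations to leave a fixed small neighborhood of it, as $\varepsilon\to0$ with the margins fixed. Such a perturbation can lead to any vertex, including the least likely one.

**Corollary 13** *Let the margins be positive, let $|I|,|J|\ge2$, and let $S$ be any vertex of $P$. There is a constant $c>0$, depending on the margins, with the following property. For all sufficiently small $\varepsilon$, a start chosen uniformly from the points of $P$ within distance $\varepsilon$ of the independence table converges to $S$ with probability at least $c$.*

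**Proof.** The support of $S$ is a forest. Let $(i,j)$ lie outside it. If the forest has no path from $i$ to $j$, then $G_{ij}(S)=0$. Otherwise the only table on the forest with margins $m-e_i,n-e_j$ is obtained from $S$ by alternately subtracting and adding one along that path. Hence

$$G_{ij}(S)=\prod_e\frac{s_e}{s_e+1}<1,$$

where the product runs over the nonempty set of cells that were increased.

The sum of the absolute values of the entries outside the forest is a norm on matrices with zero margins. By (1.5), $f$ moves nearby points of $P$ geometrically closer to $S$ in this norm. So the image under $K$ of the interior points attracted to $S$ contains a ball $U$. By (4.1), it also contains $((N-1)/N)^kU$ for every $k\ge0$. Every small ball about the origin contains one of these sets with comparable radius. Since $K$ is a diffeomorphism taking the independence table to the origin, the claim follows. □

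## 7 Concluding Remarks

We have determined the supports on which the construction (1.3) always gives a fixed point, and on those supports we have found its eigenvalues and settled its uniqueness. On the interior of the polytope, the EM iteration is a single dilation in suitable coordinates.

Two questions remain. We do not know whether the condition on the margins in (B) can be weakened to the absence of bottlenecks, which Theorem 7 shows is necessary for all backward orbits to converge to $\Lambda_\Gamma$. We have also not classified the fixed points on supports that are not doubly chordal. The tridiagonal example in Section 3 shows that such an open face may contain none.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16:531–547, 2005.

[2] N. Apollonio, M. Caramia, and P.G. Franciosa. On the Galois lattice of bipartite distance hereditary graphs. *Discrete Appl. Math.*, 190–191:13–23, 2015.

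[3] H.-J. Bandelt and H.M. Mulder. Distance-hereditary graphs. *J. Combin. Theory Ser. B*, 41:182–208, 1986.

[4] R.B. Bapat. Doubly stochastic matrices with equal subpermanents. *Linear Algebra Appl.*, 51:1–8, 1983.

[5] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

[6] A. Barvinok. Enumerating contingency tables via random permanents. *Combin. Probab. Comput.*, 17:1–19, 2008.

[7] R.A. Brualdi. An interesting face of the polytope of doubly stochastic matrices. *Linear Multilinear Algebra*, 17:5–18, 1985.

[8] J.I. Coons and S. Sullivant. Quasi-independence models with rational maximum likelihood estimator. *J. Symbolic Comput.*, 104:917–941, 2021.

[9] D. Duan, H. Lyu, and W. Powell. Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616, 2026.

[10] G.P. Egorychev. The solution of van der Waerden's problem for permanents. *Adv. Math.*, 42:299–305, 1981.

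[11] D.I. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Math. Notes*, 29:475–479, 1981.

[12] A. Forcina. The marginal likelihood of two-way tables and ecological inference. arXiv:2502.20177, 2025.

[13] P. Hartman. On local homeomorphisms of Euclidean spaces. *Bol. Soc. Mat. Mexicana*, 5:220–241, 1960.

[14] S.-G. Hwang. Minimum permanent on faces of staircase type of the polytope of doubly stochastic matrices. *Linear Multilinear Algebra*, 18:271–306, 1985.

[15] P. Knopp and R. Sinkhorn. Minimum permanents of doubly stochastic matrices with at least one zero entry. *Linear Multilinear Algebra*, 11:351–355, 1982.

[16] A.A. Panov. On some properties of mixed discriminants. *Math. USSR Sbornik*, 56:279–293, 1987.

[17] O.S. Rothaus. Study of the permanent conjecture and some of its generalizations. *Israel J. Math.*, 18:75–96, 1974.

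[18] Y. Shenfeld and R. van Handel. The extremals of the Alexandrov–Fenchel inequality for convex polytopes. *Acta Math.*, 231:89–204, 2023.

[19] R.J. Vanderbei and J. Iannone. An EM approach to OD matrix estimation. Technical Report SOR-94-04, Princeton University, 1994.

[20] I.M. Wanless. The Holens–Đoković conjecture on permanents fails! *Linear Algebra Appl.*, 286:273–285, 1999.
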